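# One Measurement Matrix Is Enough: Unsupervised Deep Equilibrium Learning with Oracle Performance up to a Sharp Capacity Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all training signals are observed through one compressive matrix, their null-space components are never seen. We prove that a contractive deep equilibrium (DEQ) model can nevertheless be trained to supervised accuracy from such data, with no sparsity or symmetry assumption on the signals. The matrix is partial orthogonal, has a fixed sampling ratio, and is drawn at random once. The loss adds a cross-validation term to Generalized Stein's Unbiased Risk Estimate (GSURE) and needs no extra forward pass. Consider $K$ unlabeled samples in dimension $N$, a network class of entropy $H$, and second-moment matrices bounded by $\Lambda I$. The normalized gap to the supervised oracle is then $O\big(\sqrt{H/\min\{K,N^2/\Lambda\}}\big)$. A converse shows that the dependence on $N^2/\Lambda$ is optimal, and that at entropy of order $N^2/\Lambda$ every label-free method can fail even with infinite data. Plain GSURE is shown to approach the Bayes risk whenever the class does. Otherwise it can miss the oracle by a constant, even for 1-sparse signals.

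## I. Introduction

Ground-truth channels are hard to collect in large antenna systems, so a channel estimator should ideally be trained on the received pilots alone. Tian and Lian [1] proposed to do this by minimizing GSURE [2] over contractive DEQ models [3], and observed nearly supervised accuracy.

This observation needs an explanation. GSURE estimates the error only in the row space of the measurement matrix. An unrestricted estimator can be changed arbitrarily in the null space without changing any measurement-domain loss [4], [5, Prop. 3.1]. This paper determines how large a DEQ class can be while its full error remains learnable from one matrix.

### A. Related Work

*1) Learning from incomplete measurements:* General guarantees rely on several operators with different null spaces [6], [7], or on invariance of the signal distribution under a known group [4], [6], [8]. See [5] for a survey. The methods of [9], [10] train the denoiser of a message-passing algorithm by treating its effective noise as Gaussian. State evolution [11] justifies this model for a denoiser chosen independently of the matrix, but training destroys that independence.

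The oracle inequality of [1] uses sparsity in a known basis and requires the restricted isometry constant $\delta$ to be small. In the notation of that paper, its sparsity order satisfies $T\ge4k(N-k)\delta$, while its sampling condition requires $M\gtrsim T/\delta^2$. As stated, it therefore does not allow $\delta\to0$ with $M<N$.

*2) Risk estimation under random designs:* Generalized cross-validation (GCV) goes back to Craven and Wahba [12]. Related statistics estimate the error of the Lasso [13] and of convex penalized estimators [14] under Gaussian designs, and of ridge regression under rotationally invariant designs [15]. The closest result is Bellec's [14], which gives relative error $N^{-1/2}$ for a fixed estimator. Our second-moment identity is a spherical counterpart of his Gaussian argument. These works treat a fixed estimator or the tuning of a few parameters. Here the estimator need not minimize any objective, and the estimate must hold for up to $\exp(o(N^2))$ networks at once.

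### B. Contributions

- **Oracle inequality from one matrix:** A corrected GSURE estimates the full mean-squared error (MSE) uniformly over the class. Its minimizer matches the supervised oracle with leading constant one (Theorem 1).
- **Sharp capacity limit:** Neither the entropy threshold $N^2/\Lambda$ nor the corresponding rate can be improved (Theorem 2).
- **Scope of plain GSURE:** Two DEQs that agree in the measurement domain also nearly agree in the null space. Hence GSURE suffices when the class approximates the Bayes estimator (Theorem 3). An example shows that it does not suffice in general.

Section II gives the model and Section III the loss. Section IV states the guarantees, Section V gives the example, and Section VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb E$ is expectation with the measurement matrix fixed, $\bar{\mathbb E}$ also averages over the matrix, and $\hat{\mathbb E}$ averages over the training set. The constants $C,c>0$ and those in $O(\cdot)$ depend only on the parameters $\alpha,\sigma,L$ introduced below. They may change from line to line.

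## II. System Model

### A. Standard Model

In real coordinates, a channel $h\in\mathbb R^N$ is observed as
$$y=Ah+n,\qquad n\sim\mathcal N(0,\sigma^2I_M),\qquad AA^T=I_M,$$
where $\sigma>0$ is known and $n$ is independent of $h$. Write $P=A^TA$ and $Q=I-P$.

### B. Problem Formulation

The learner receives $A$ and the measurements $y_1,\dots,y_K$ of $K$ independent channels drawn from an unknown law. The same $A$ is used for every training and test measurement. The error of an estimate $x=x(y)$ splits as
$$\mathrm{MSE}=\mathbb E\|x-h\|^2=\underbrace{\mathbb E\|P(x-h)\|^2}_{\mathrm{PMSE}}+\mathbb E\|Q(x-h)\|^2 .$$
The goal is to minimize the MSE. The Bayes estimator $x_B=\mathbb E[h\mid y]$ attains its smallest value, denoted MMSE.

## III. Corrected GSURE for Unsupervised DEQ Learning

### A. Deep Equilibrium Model

We use the architecture of [1]. Fix a step size $\eta\in(0,1]$ and a family of contractive nonlinear estimators (NLEs) $R_\theta:\mathbb R^N\to\mathbb R^N$, $\theta\in\Theta$. The output $x_\theta(y)$ is the unique solution of
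$$x=R_\theta\big(x+\eta A^T(y-Ax)\big).\tag{1}$$
Let $f_\theta(y)=Ax_\theta(y)$ be the fitted measurement and $r_\theta=y-f_\theta(y)$ the residual.

### B. The Corrected Loss

For each measurement, draw one independent probe $g\sim\mathcal N(0,I_M)$. Following the Monte Carlo idea of [16], set
$$\hat d_\theta=\frac{g^T\big(f_\theta(y+\tau g)-f_\theta(y)\big)}{\tau\|g\|^2},\qquad \tau=\frac{\sigma}{\sqrt M}.$$
The plain and corrected losses are
$$\ell^G_\theta=\|r_\theta\|^2+2\sigma^2M\hat d_\theta-M\sigma^2,$$
$$\ell_\theta=\ell^G_\theta+(N-M)\left(\frac{\|r_\theta\|^2}{M(1-\hat d_\theta)^2}-\sigma^2\right).\tag{2}$$
The fraction in (2) is the GCV statistic, and the added term will estimate the null-space error. Both losses use the same two forward passes.

Given a budget $\Lambda\ge1$, training is carried out over
$$\hat\Theta=\big\{\theta:\|\hat\Sigma_\theta\|\le\bar\Lambda\big\},\qquad \hat\Sigma_\theta=\hat{\mathbb E}[x_\theta x_\theta^T],\qquad \bar\Lambda=7\Lambda+N^2/K .$$
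This constraint requires no labels. Let $\hat\theta$ minimize $\hat{\mathbb E}\ell_\theta$ over $\hat\Theta$, and let $\hat\theta_G$ minimize $\hat{\mathbb E}\ell^G_\theta$ over $\hat\Theta$.

## IV. Performance Guarantees

**Assumption 1 (One Random Matrix).** $A$ consists of the first $M$ rows of a Haar-distributed $O\in SO(N)$, where $\max\{2,\alpha N\}\le M<N$ and $\alpha>0$. It is independent of the channels and the noise. The channel law and the family $\{R_\theta\}$ are fixed before $A$ is drawn.

**Assumption 2 (Channel Energy).** $\|h\|^2\le N$ almost surely, and $\mathbb E[hh^T]\preceq\Lambda I$.

When $\mathbb E\|h\|^2$ is of order $N$, the ratio $N/\Lambda$ counts the directions over which the channel *ensemble* spreads its energy. For example, a sparse channel with uniformly random support and independent random signs satisfies the assumption with $\Lambda=1$.

**Assumption 3 (Contraction).** Every $R_\theta$ is $L$-Lipschitz for a fixed $L<1$, and $\|R_\theta(0)\|\le\sqrt N$.

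No smoothness or gradient structure is required, so contractive ReLU networks are included.

**Definition 1 (Entropy).** $H$ is the logarithm of the smallest size of an $N^{-2}$-net of $\{R_\theta\}$, chosen within the family, for the distance
$$\operatorname{dist}(R,R')=\sup_v\frac{\|R(v)-R'(v)\|}{\sqrt N+\|v\|}.$$

A finite class has $H\le\log|\Theta|$. A network with $p$ bounded parameters has $H\lesssim p\log N$, provided $\theta\mapsto R_\theta$ has a Lipschitz constant polynomial in $N$.

**Definition 2 (Oracle).** Let $\Theta_\Lambda=\{\theta:\|\mathbb E[x_\theta x_\theta^T]\|\le\Lambda\}$. The oracle $\theta_{\rm ora}$ minimizes the MSE over $\Theta_\Lambda$, and $\mathrm{MSE}_{\rm ora}$ is its error.

We take $\Theta_\Lambda$ to be nonempty and all minima to be attained. The oracle knows both $A$ and the channel law. Its moment constraint is one that the Bayes estimator always satisfies, since $\mathbb E[x_Bx_B^T]\preceq\mathbb E[hh^T]$.

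The constraint excludes nothing when $\Lambda=CN$ with $C$ large. It also excludes nothing at a constant $\Lambda$ when the NLEs are odd and the law of $h$ is symmetric with a bounded Poincaré constant, because $x_\theta$ is then centered and Lipschitz.

### A. Main Result

For $\delta\in(0,1)$, put
$$t=2H+\log\frac{12}{\delta},\qquad \varepsilon=\sqrt{\frac{t}{\min\{K,\;N^2/\Lambda\}}}.$$

**Theorem 1 (Oracle Inequality).** *Under Assumptions 1–3, with probability at least $1-\delta-Ce^{-cN}$ over $A$ and the training set,*
$$\sup_{\theta\in\hat\Theta}\frac1N\big|\hat{\mathbb E}\ell_\theta-\mathrm{MSE}(\theta)\big|\le C\varepsilon,\tag{3}$$
*and*
$$\frac{\mathrm{MSE}(\hat\theta)}N\le\frac{\mathrm{MSE}_{\rm ora}}N+C\varepsilon.\tag{4}$$

The usual uniform-convergence bound for supervised training is $\sqrt{t/K}$. Theorem 1 gives the same bound without labels until $K$ reaches $N^2/\Lambda$. For a well-spread ensemble, one matrix thus supports networks with $o(N^2/\log N)$ parameters. With no spread assumption, it supports $o(N/\log N)$ parameters. Inequality (3) also estimates the full error of the trained network without any ground truth.

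### B. Analysis of the Capacity Limit

**Theorem 2 (Converse).** *Let $M=N/2$, $\eta=1$, $L=0.9$ and $\sigma=0.1$. There are absolute constants $\Lambda_0,H_0$ such that the following hold for $\Lambda_0\le\Lambda\le N$, even if the learner is given the exact law of $y$.*

*(a) There is a class of at most $\exp(CN^2/\Lambda)$ linear NLEs with the following property. For every label-free learner, whose output may be any estimator, some channel law gives*
$$\bar{\mathbb E}\,[\mathrm{MSE}-\mathrm{MSE}_{\rm ora}]\ge N/3 .$$

*(b) For every $H\ge H_0$, there is a class of at most $e^H$ linear NLEs with the following property. For every label-free learner that selects from the class, some channel law gives*
$$\bar{\mathbb E}\,[\mathrm{MSE}-\mathrm{MSE}_{\rm ora}]\ge cN\min\Big\{1,\sqrt{H\Lambda/N^2}\Big\}.$$

*In both parts, Assumptions 1–3 hold and $\Theta_\Lambda=\Theta$ for every $A$.*

The proof is in Appendix E. Part (b) matches (4) as $K\to\infty$. Part (a) shows that no other loss or architecture can move the threshold.

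### C. Analysis of Plain GSURE

**Theorem 3 (Row Space Controls Null Space).** *Under Assumptions 1–3, with probability at least $1-\delta-Ce^{-cN}$, all $\theta,\theta'\in\hat\Theta$ satisfy*
$$\mathbb E\|x_\theta-x_{\theta'}\|^2\le C\,\mathbb E\|A(x_\theta-x_{\theta'})\|^2+C(1+N\varepsilon^2),\tag{5}$$
*and*
$$\mathrm{MSE}(\hat\theta_G)-\mathrm{MMSE}\le C(\mathrm{MSE}_{\rm ora}-\mathrm{MMSE})+C(1+N\varepsilon^2).\tag{6}$$

Inequality (5) plays the role that the restricted isometry property plays in [1]. It comes from the fixed-point structure and does not use sparsity.

### D. Roadmap to Main Theorem

The first step treats fixed networks and averages over the matrix.

**Theorem 4 (Averaged Risk Identities).** *Under Assumptions 1–3, any fixed NLE satisfies $\mathbb E\ell^G=\mathrm{PMSE}+O(1)$ for every $A$, and*
$$\bar{\mathbb E}\ell=\bar{\mathbb E}\|x-h\|^2+O(1).\tag{7}$$
*The outputs of any two fixed NLEs satisfy*
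$$\bar{\mathbb E}\|x_1-x_2\|^2\le C_1\bar{\mathbb E}\|f_1-f_2\|^2+C,\tag{8}$$
*where $C_1$ depends only on $\alpha,\sigma,L$.*

The risks can be of order $N$, so the normalized bias in (7) is $O(1/N)$. The proof in Appendix B rotates one null direction into the row space. At a fixed point, the response to this rotation is governed by the same Jacobian as the response to a change in $y$, and the latter is observable.

The second step passes to the single matrix that was drawn. Primes denote quantities computed from another matrix $O'$ with the same $(h,n,g)$.

**Theorem 5 (Transfer to One Matrix).** *Fix two NLEs, a continuous function $D:SO(N)\to\mathbb R$, and numbers $\lambda>0$, $t\ge1$. Under Assumptions 1–3, with probability at least $1-3e^{-t}$ there is $O'\in SO(N)$ such that, with $\Delta=\|O-O'\|_F$,*
$$D(O')+\lambda\Delta^2\le\bar{\mathbb E}D+C\lambda t/N,\tag{9}$$
$$\mathbb Eu_i^2\le C\big[(\Lambda+\|\hat\Sigma_i\|)\Delta^2+Nt/K+1/N\big],\qquad i=1,2,\tag{10}$$
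*where $u_i=\|x_i-x_i'\|+\|f_i-f_i'\|+\|r_i-r_i'\|$.*

For an individual channel, the coefficient of $\Delta^2$ in (10) could be of order $N$. One perturbation of the matrix cannot align with every channel of a spread ensemble, which lowers the coefficient to $\Lambda$. This raises the capacity from $N$ to $N^2/\Lambda$. Appendix C proves Theorem 5, and Appendix D deduces Theorems 1 and 3.

## V. A Closed-Form Example

Take the parameters of Theorem 2 and $h=\pm\sqrt N\,\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Let the class consist of $R_1=0.9I$ and $R_2=0.9\,\mathbf e_1\mathbf e_1^T$. Solving (1) gives
$$x_1=0.9A^Ty,\qquad x_2-h=\frac{-0.1h_1+0.9(A^Tn)_1}{0.1+0.9P_{11}}\,\mathbf e_1 .$$
Since $P_{11}\to1/2$ in probability, the errors have the following limits.

| NLE | $\mathrm{PMSE}/N$ | $\mathrm{MSE}/N$ |
|---|---|---|
| $R_1$ | $0.00905$ | $0.50905$ |
| $R_2$ | $2/121\approx0.0165$ | $4/121\approx0.0331$ |

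Take $\Lambda=N$ and let $N,K\to\infty$. Both NLEs are then feasible with probability tending to one. Plain GSURE selects $R_1$ and loses almost 12 dB, although the channel is 1-sparse. By Theorem 1, the corrected loss selects $R_2$. In particular, the leading constant in (6) cannot be one.

## VI. Conclusions

One random compressive matrix suffices to train a contractive DEQ to oracle accuracy without labels, up to an entropy of order $N^2/\Lambda$. No method can exceed this limit in general. The guarantees concern global minimizers, Haar matrices and white noise, with constants that depend on the sampling ratio, the noise level and the contraction factor. Structured matrices and the convergence of gradient training are not addressed.

## Appendix A: Preliminaries

We use the Hoeffding, Bernstein, Gaussian Poincaré and Sudakov inequalities [17], together with the following facts.

**(F1)** If $\xi$ is standard Gaussian and $\varphi$ is a smooth Lipschitz vector field, then $\xi^T\varphi-\operatorname{div}\varphi$ has mean zero and second moment $\mathbb E\|\varphi\|^2+\mathbb E\operatorname{tr}[(\nabla\varphi)^2]$ [18].

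**(F2)** Haar measure $\mu$ on $SO(N)$, or on a product of copies, satisfies a log-Sobolev inequality with constant $C/N$ for the Frobenius metric [19, Ch. 5]. Hence $\operatorname{Var}F\le(C/N)\int\|\nabla F\|^2d\mu$, and 1-Lipschitz functions are sub-Gaussian with variance proxy $C/N$. Also $W_2^2(\mu',\mu)\le(C_0/N)\,\mathrm{KL}(\mu'\|\mu)$ for every $\mu'$, with $C_0$ absolute [20].

**(F3)** Smooth tangent fields on the unit sphere $S^M$ satisfy the Bochner–Yano formula [21]
$$\int\operatorname{div}X_1\operatorname{div}X_2=\int\big[(M-1)\langle X_1,X_2\rangle+\operatorname{tr}(\nabla X_1\nabla X_2)\big].$$

**(F4)** Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$. Then $\Pr(\|S\|\ge v)\le N2^{-v/b}$ for $v\ge6\|\mathbb ES\|$ [22].

Let $\gamma=L/(1-L)$.

**Lemma 1 (Stability of the DEQ).**

*(a) The map $x(y)$ is $\gamma$-Lipschitz, $f(y)$ is $L$-Lipschitz, and $\|x(y)\|\le C(\sqrt N+\|y\|)$. In particular, $|\hat d|\le L$.*

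*(b) For one NLE, two matrices $A,A'$, and any vectors $h,n$,*
$$\|x-x'\|\le\gamma\big(\|(P-P')(h-x)\|+\|(A-A')^Tn\|\big).$$

*(c) For one matrix and two NLEs at distance at most $N^{-2}$, the outputs differ by at most $CN^{-2}(\sqrt N+\|y\|)$.*

*Proof.* (a) Suppose a change $v$ in $y$ causes a change $u$ in $x$. The argument of $R$ changes by
$$(I-\eta P)u+\eta A^Tv=Qu+A^T\big((1-\eta)Au+\eta v\big).$$
The left side gives $\|u\|\le L(\|u\|+\|v\|)$. The right side gives
$$\|Qu\|^2+\|Au\|^2\le L^2\|Qu\|^2+L^2\|(1-\eta)Au+\eta v\|^2 .$$
Hence $\|Au\|\le(1-\eta)\|Au\|+L\eta\|v\|$, that is, $\|Au\|\le L\|v\|$. Finally, $\|x\|\le\sqrt N+L(\|x\|+\|y\|)$.

(b) The arguments of $R$ differ by
$$(I-\eta P')(x-x')+\eta(P-P')(h-x)+\eta(A-A')^Tn .$$
Apply the contraction and rearrange.

(c) Let $v$ be the argument of $R$ in (1). Then $\|x-x'\|\le L\|x-x'\|+\|R(v)-R'(v)\|$ and $\|v\|\le\|x\|+\|y\|$. ∎

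Put $\omega=\sqrt N+\|n\|$. By Lemma 1, the vectors $x,f,r$ have norm at most $C\omega$, and $|\ell|,|\ell^G|\le C\omega^2$. Define
$$\mathcal G=\{\|n\|^2\le4\sigma^2M,\ M/2\le\|g\|^2\le2M\}.$$
Gaussian tail bounds give
$$\mathbb E[\omega^2\mathbf 1_{\mathcal G^c}]\le Ce^{-cN}.\tag{11}$$

**Lemma 2 (Stability of the Loss).** *For two systems $(A,R)$ and $(A',R')$ driven by the same $(h,n,g)$,*
$$\mathbb E[(\ell-\ell')^2\mathbf 1_{\mathcal G}]\le CN\,\mathbb E\big[\|f-f'\|^2+\|r-r'\|^2\big].$$
*The same bound holds for $\ell^G$.*

*Proof.* Fix $h$. Let $\phi(n)=f(Ah+n)-f'(A'h+n)$ and $\tilde n=n+\tau g$. On $\mathcal G$,
$$|\ell-\ell'|\le C\sqrt N\|r-r'\|+CN|\hat d-\hat d'|\le C\sqrt N\big(\|r-r'\|+|g^T\phi(n)|+|g^T\phi(\tilde n)|\big),$$
and likewise for $\ell^G$. By independence, $\mathbb E(g^T\phi(n))^2=\mathbb E\|\phi(n)\|^2$.

On $\mathcal G$ we have $\|\tilde n\|\le3\sigma\sqrt M$. Given $\tilde n$ in this ball, $g$ is Gaussian with covariance at most $I$ and mean $\tau\tilde n/(\sigma^2+\tau^2)$, whose norm is at most 3. On the same ball, the ratio of the density of $\tilde n$ to that of $n$ is at most
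$$\exp\!\big(\|\tilde n\|^2/(2\sigma^2(M+1))\big)\le e^{9/2}.$$
Therefore $\mathbb E[(g^T\phi(\tilde n))^2\mathbf 1_{\mathcal G}]\le10e^{9/2}\,\mathbb E\|\phi(n)\|^2$. ∎

## Appendix B: Proof of Theorem 4

It suffices to prove the bounds uniformly for fixed $h$. We may also assume that the NLEs are smooth. Indeed, mollification preserves $L$ and converges uniformly, so the outputs converge uniformly as in Lemma 1(c). The claimed bounds contain no derivatives and pass to the limit by dominated convergence.

Write $n=Aw$ with $w\sim\mathcal N(0,\sigma^2I_N)$ independent of $A$. In this appendix, let $\omega=\sqrt N+\|w\|$. With $z=h+w$, equation (1) reads $x=R(x+\eta P(z-x))$, so $x$ depends only on $(P,z)$. Define
$$e=z-x,\qquad\rho=\|Pe\|^2=\|r\|^2,\qquad\nu=\|Qe\|^2,\qquad d=\tfrac1M\operatorname{div}f(y),\qquad\bar d=\bar{\mathbb E}d .$$
Note that $|d|\le L$. By (F1), and because $Qw$ is independent of $y$ given $A$,
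$$\mathrm{PMSE}=\mathbb E\rho+2\sigma^2M\,\mathbb Ed-M\sigma^2,\qquad\mathbb E\|Q(x-h)\|^2=\mathbb E\nu-(N-M)\sigma^2.\tag{12}$$

**Step 1: Fluctuations.** Apply Lemma 1(a), and Lemma 1(b) with $(z,0)$ in place of $(h,n)$. Each of $\rho$, $\nu$ and $n^Tf=w^TPx$ then has gradient at most $C\omega$ in $w$ and at most $C\omega^2$ in $O$. The Gaussian and Haar Poincaré inequalities bound their variances by $C\,\mathbb E\omega^2+(C/N)\,\mathbb E\omega^4\le CN$. By (F1), $\bar{\mathbb E}(n^Tf-\sigma^2Md)^2\le CN$. Thus
$$\operatorname{Var}\rho\le CN,\qquad\operatorname{Var}\nu\le CN,\qquad\operatorname{Var}d\le C/N.\tag{13}$$
These bounds hold uniformly for noise levels in $[\sigma,2\sigma]$.

We next show that
$$\bar{\mathbb E}(\hat d-\bar d)^2\le C/N,\qquad|\bar{\mathbb E}\hat d-\bar d|\le C/N.\tag{14}$$
Let $d_0=\hat d\,\|g\|^2/M$ and $d^+=M^{-1}\operatorname{div}f(y+\tau g)$. Apply (F1) to $\varphi(g)=(f(y+\tau g)-f(y))/\tau$. It shows that $d_0-d^+$ has mean zero and second moment at most $2/M$.

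The variable $d^+$ is distributed as $d$ at noise level $\sigma'=\sigma\sqrt{1+1/M}$, so its variance is at most $C/N$. At noise level $s$, the mean of $d$ is
$$\frac1{sM}\,\bar{\mathbb E}\big[\xi^T\big(f(Ah+s\xi)-f(Ah)\big)\big],\qquad\xi\sim\mathcal N(0,I_M).$$
Since $f$ is 1-Lipschitz, $|\bar{\mathbb E}d^+-\bar d|\le2(\sigma'-\sigma)/\sigma'\le1/M$. Hence $d_0$ satisfies both bounds in (14).

Finally, $\hat d-d_0=\hat d\chi$, where $\chi=1-\|g\|^2/M$ has mean zero and variance $2/M$. This gives the first bound in (14). The second follows from $|\bar{\mathbb E}[\hat d\chi]|=|\bar{\mathbb E}[(\hat d-\bar d)\chi]|\le C/N$.

The whole step also holds with $A$ fixed, using only the Gaussian Poincaré inequality. With (12), this proves $\mathbb E\ell^G=\mathrm{PMSE}+O(1)$.

**Step 2: The null-space identity.** We claim that any two NLEs satisfy
$$\bar{\mathbb E}\big[(1-d_1)(1-d_2)\langle Qe_1,Qe_2\rangle\big]=\frac{N-M}M\,\bar{\mathbb E}\langle Pe_1,Pe_2\rangle+O(1).\tag{15}$$

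Let $J$ be the Jacobian of $R$ at its argument in (1), and set
$$G=\eta\big(I-J(I-\eta P)\big)^{-1}J,\qquad\|G\|\le\gamma .$$
Differentiating (1) in $y$ gives $\partial x/\partial y=GA^T$, so $Md=\operatorname{tr}(PG)$. Differentiating in $P$ with $z$ fixed gives $\dot x=G\dot Pe$.

Fix $z$, and let $b$ be row $M+1$ of $O$, viewed as a column. Condition on the later rows, and let $\Pi$ project onto their orthogonal complement. Then $b$ is uniform on the unit sphere $S^M$ of the range of $\Pi$, and $P=\Pi-bb^T$. The tangent space at $b$ is the range of $P$. Thus $X(b)=Pe$ is a smooth tangent field.

Moving $b$ in a tangent direction $a$ gives $\dot P=-ab^T-ba^T$. With $\beta=b^Te$, the covariant derivative is
$$\nabla_aX=P(I-G)\dot Pe=-\beta(P-PGP)a+(e^Ta)\,PGb .$$
Consequently,
$$\operatorname{div}X=-M(1-d)\beta+e^TPGb,\qquad\|\nabla X\|_F^2\le C(M\beta^2+\omega^2).$$

Apply (F3) to $X_1,X_2$ and average over the conditioned rows. To evaluate the result, condition on $P$ instead. This fixes $e_i,G_i,d_i$, while $bb^T$ has conditional mean $Q/(N-M)$. The leading term of $\operatorname{div}X_1\operatorname{div}X_2$ therefore has conditional mean
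$$\frac{M^2}{N-M}(1-d_1)(1-d_2)\langle Qe_1,Qe_2\rangle .$$
The other three terms, and also $\operatorname{tr}(\nabla X_1\nabla X_2)$, have conditional means bounded in absolute value by
$$C\Big(\frac M{N-M}+1\Big)\omega^2=\frac{CN\omega^2}{N-M}.$$
Multiply by $(N-M)/M^2$ and average over $z$. The error is at most $CN\,\mathbb E\omega^2/M^2=O(1)$. Replacing $M-1$ by $M$ costs another $O(1)$. This proves (15).

**Step 3: Proof of (7).** Let $Y\in\{\rho,\nu\}$ and $\tilde d\in\{d,\hat d\}$, and let $\psi$ have bounded first and second derivatives on $[-L,L]$. Then
$$\bar{\mathbb E}[\psi(\tilde d)Y]-\psi(\bar d)\,\bar{\mathbb E}Y=\operatorname{Cov}(\psi(\tilde d),Y)+\bar{\mathbb E}Y\cdot\bar{\mathbb E}[\psi(\tilde d)-\psi(\bar d)]=O(1),$$
by (13), (14), Cauchy–Schwarz and Taylor's theorem. Use this with $\psi(s)=(1-s)^2$ in (15) for two equal NLEs, and then with $\psi(s)=(1-s)^{-2}$. We obtain
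$$\bar{\mathbb E}\nu=\frac{N-M}M\,\frac{\bar{\mathbb E}\rho}{(1-\bar d)^2}+O(1)=\frac{N-M}M\,\bar{\mathbb E}\frac{\rho}{(1-\hat d)^2}+O(1).$$
Together with (12) and Step 1, this is (7).

**Step 4: Proof of (8).** Expanding the square and applying (15) to each term gives
$$\bar{\mathbb E}\|(1-d_1)Qe_1-(1-d_2)Qe_2\|^2\le C\,\bar{\mathbb E}\|f_1-f_2\|^2+C .$$
By (F1) and Cauchy–Schwarz, $(\bar d_1-\bar d_2)^2\le\bar{\mathbb E}\|f_1-f_2\|^2/(\sigma^2M)$. Since $\nu_2\le C\omega^2$, Gaussian tails and (13) yield
$$\bar{\mathbb E}[(d_1-d_2)^2\nu_2]\le CN\,\bar{\mathbb E}(d_1-d_2)^2+C\le C\,\bar{\mathbb E}\|f_1-f_2\|^2+C .$$
Now $1-d_1\ge1-L$, and
$$(1-d_1)Q(x_2-x_1)=\big[(1-d_1)Qe_1-(1-d_2)Qe_2\big]+(d_1-d_2)Qe_2 .$$
This bounds $\bar{\mathbb E}\|Q(x_1-x_2)\|^2$. Adding $\bar{\mathbb E}\|P(x_1-x_2)\|^2=\bar{\mathbb E}\|f_1-f_2\|^2$ proves (8). ∎

## Appendix C: Proof of Theorem 5

The first part is Marton's transport argument [23]. Let $\mathcal B$ be the set of $O$ for which
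$$\min_{O'}\big[D(O')+\lambda\|O-O'\|_F^2\big]>\bar{\mathbb E}D+C_0\lambda t/N .$$
Suppose $\mu(\mathcal B)>0$. By (F2), we can couple $O\sim\mu(\cdot\mid\mathcal B)$ and $O'\sim\mu$ so that the mean of $\|O-O'\|_F^2$ is at most $(C_0/N)\log(1/\mu(\mathcal B))$. Averaging $D(O')+\lambda\|O-O'\|_F^2$ under this coupling gives $t<\log(1/\mu(\mathcal B))$. Hence (9) holds with probability at least $1-e^{-t}$.

Condition on $O\notin\mathcal B$ and fix a minimizer $O'$. It does not depend on the training samples. Let $B$ be the matrix obtained by stacking $P-P'$ on $A-A'$, so that $\|B\|\le3$ and $\|B\|_F\le3\Delta$. We have
$$f-f'=(A-A')x+A'(x-x'),\qquad r-r'=(A-A')h-(f-f').$$
Lemma 1(b) therefore gives $u_i\le C(\|Bx_i\|+\|Bh\|+\|(A-A')^Tn\|)$. By Assumption 2,
$$\mathbb Eu_i^2\le C\,\mathbb E\|Bx_i\|^2+C\Lambda\Delta^2 .$$

The variable $Y=\|Bx_i\|^2\mathbf 1_{\mathcal G}$ lies in $[0,CN]$, so its variance is at most $CN\,\mathbb EY$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
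$$\mathbb EY\le2\hat{\mathbb E}Y+CNt/K\le18\|\hat\Sigma_i\|\Delta^2+CNt/K .$$
By (11), the event $\mathcal G^c$ contributes at most $C/N$ to $\mathbb E\|Bx_i\|^2$. This proves (10). ∎

## Appendix D: Proofs of Theorems 1 and 3

**Feasibility of the oracle.** Choose $C_*\ge1$ such that $\|x_\theta\|^2\le C_*\omega^2$ for all $\theta$. By (11) and Markov's inequality, with probability at least $1-Ce^{-cN}$,
$$C_*\hat{\mathbb E}[\omega^2\mathbf 1_{\mathcal G^c}]\le1.\tag{16}$$
Given $A$, the oracle is deterministic. Apply (F4) to the $K$ matrices $x_{\rm ora}x_{\rm ora}^T\mathbf 1_{\mathcal G}$, with $b=CN$ and $v=6K\Lambda+N^2$. Together with (16), this shows that $\theta_{\rm ora}\in\hat\Theta$ with probability at least $1-Ce^{-cN}$. We work on these events.

**Reduction to a net.** Fix a net of size $e^H$ as in Definition 1. Replacing $\theta$ by its nearest net point changes $x$, $r$ and $\hat d$ by $O(N^{-3/2})$ on $\mathcal G$, by Lemma 1(c). With (11) and (16), it follows that $\hat{\mathbb E}\ell$, $\hat{\mathbb E}\ell^G$, the MSE and the PMSE change by $O(1)$. The output changes by $O(1)$ in mean square under both $\mathbb E$ and $\hat{\mathbb E}$.

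It therefore suffices to treat net points with $\|\hat\Sigma\|\le C\bar\Lambda$. We will use
$$1\le\bar\Lambda t\le8N^2\varepsilon^2,\qquad t/K\le\varepsilon^2 .$$

**Proof of Theorem 1.** Fix a net point and a sign, and let $D(O)=\pm(\mathbb E\ell-\mathrm{MSE})$. This function is continuous, and $\bar{\mathbb E}D\le C$ by (7). Take $O'$ from Theorem 5 with $\lambda=N\sqrt{\bar\Lambda/t}$.

Suppose $\|\hat\Sigma\|\le C\bar\Lambda$. Lemma 2 and (11) control the change in $\mathbb E\ell$, and Cauchy–Schwarz controls the change in the MSE. With (10), they give
$$D(O)\le D(O')+C\sqrt{N\,\mathbb Eu^2}+C\le D(O')+C\sqrt{N\bar\Lambda}\,\Delta+CN\sqrt{t/K}+C .$$
Since $C\sqrt{N\bar\Lambda}\,\Delta\le\lambda\Delta^2+C^2N\bar\Lambda/\lambda$, inequality (9) yields
$$D(O)\le C\Big(1+\frac{\lambda t}N+\frac{N\bar\Lambda}\lambda+N\sqrt{t/K}\Big)\le CN\varepsilon .$$

Next apply Hoeffding's inequality to $\ell\mathbf 1_{\mathcal G}$, conditionally on $A$. With (11) and (16), it gives $|\hat{\mathbb E}\ell-\mathbb E\ell|\le CN\sqrt{t/K}+C$, except with probability $2e^{-t}$. The total failure probability over the net is at most $8e^{H-t}\le\delta$. This proves (3). Since $\hat{\mathbb E}\ell_{\hat\theta}\le\hat{\mathbb E}\ell_{\theta_{\rm ora}}$, (4) follows. ∎

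**Proof of Theorem 3.** Fix an ordered pair of net points. Set
$$a(O)=\mathbb E\|x_1-x_2\|^2,\qquad b(O)=\mathbb E\|f_1-f_2\|^2,\qquad D=a-C_1b .$$
By (8), $\bar{\mathbb E}D\le C$. Take $O'$ from Theorem 5, with $\lambda$ a sufficiently large constant multiple of $\bar\Lambda$. With $q=\mathbb E(u_1^2+u_2^2)$, the triangle inequality gives $a(O)\le3a(O')+3q$ and $b(O')\le3b(O)+3q$. If both net points satisfy $\|\hat\Sigma\|\le C\bar\Lambda$, then (10) and (9) give
$$a(O)\le9C_1b(O)+3\big[D(O')+\lambda\Delta^2\big]+CNt/K+C\le9C_1b(O)+C(1+N\varepsilon^2).\tag{17}$$

Let $Z=\ell_1^G-\ell_2^G$. Lemma 2 gives $\mathbb E[Z^2\mathbf 1_{\mathcal G}]\le CNb$. By Bernstein's inequality, (11) and (16), except with probability $e^{-t}$,
$$\mathbb EZ\le\hat{\mathbb E}Z+C\sqrt{Nbt/K}+CNt/K+C.\tag{18}$$
A union bound over pairs costs $4e^{2H-t}\le\delta$, and (17) proves (5).

Now let indices 1 and 2 be the net points of $\hat\theta_G$ and $\theta_{\rm ora}$. Then $\hat{\mathbb E}Z\le C$. Write $\mathcal A=\mathrm{MSE}_{\rm ora}-\mathrm{MMSE}$. By Theorem 4 and the orthogonality property of conditional expectation,
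$$\mathbb EZ=\mathbb E\|f_1-Ax_B\|^2-\mathbb E\|f_2-Ax_B\|^2+O(1),\qquad\mathbb E\|x_2-x_B\|^2\le\mathcal A+C .$$
Thus $b\le2\,\mathbb EZ+4\mathcal A+C$. Substituting (18) and solving for $b$ gives $b\le C(\mathcal A+Nt/K+1)$. Finally,
$$\mathrm{MSE}(\hat\theta_G)-\mathrm{MMSE}\le\mathbb E\|x_1-x_B\|^2+C\le2a+2\mathcal A+C,$$
and (17) proves (6). ∎

## Appendix E: Proof of Theorem 2

Let $\kappa=\Lambda/100$ and $k=\lfloor N/\kappa\rfloor$, so that $0.99N\le\kappa k\le N$. Taking $\Lambda_0$ large ensures that $\kappa\ge1$, that $N$ is large, and that $k/N$ is below any prescribed absolute constant.

For $U\in\mathbb R^{N\times k}$ with $\|U\|\le1$, let $h=\sqrt\kappa\,U\zeta$, where $\zeta$ is uniform on $\{\pm1\}^k$. This law satisfies Assumption 2. The law of $y$ depends on $U$ only through $AU$, which we reveal to the learner. For a linear NLE, $x$ is a linear function of $y$ with norm at most $\gamma=9$. Hence $\|\mathbb E[xx^T]\|\le81(\kappa+0.01)\le\Lambda$, and $\Theta_\Lambda=\Theta$.

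A *frame* is an $N\times k$ matrix with orthonormal columns. Concentration on the sphere and a net argument give two standard facts, each with probability at least $1-Ce^{-cN}$:

- A fixed projection $\Pi$ of rank $N/2$ satisfies $\|\Pi v\|^2\ge\|v\|^2/3$ throughout a uniformly random subspace of dimension at most $2k$.
- Two independent uniform frames satisfy $\|V_1^TV_2\|\le1/2$.

### Proof of (a)

Draw $U$ as a uniform frame independent of $A$. The frame $U'=(P-Q)U$ satisfies $AU'=AU$, and $(A,U')$ has the same law as $(A,U)$. The corresponding channels produce the same measurement, and every estimate $x$ satisfies
$$\tfrac12\big(\|x-h\|^2+\|x-h'\|^2\big)\ge\|Qh\|^2 .$$
The average risk of any learner is therefore at least $\kappa k/2\ge0.495N$.

For the NLE $R=LUU^T$, solving (1) with $T=U^TPU$ gives
$$x-h=U\big((1-L)I+LT\big)^{-1}\big(-(1-L)\sqrt\kappa\,\zeta+LU^TA^Tn\big).$$
Its MSE is at most $0.0181N/(0.1+0.9\lambda_{\min}(T))^2$. This is always at most $1.81N$. It is at most $0.114N$ when $\lambda_{\min}(T)\ge1/3$, which has probability at least $1-Ce^{-cN}$.

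Let the class be $\{LVV^T\}$, where $V$ ranges over an $\epsilon_0$-net of the frames in operator norm. Its size is at most $(3/\epsilon_0)^{Nk}$. As in Lemma 1(c), replacing $U$ by its net point changes $x$ by at most $C\epsilon_0\|y\|$. For a small absolute $\epsilon_0$, the average oracle risk is thus at most $0.15N$. The average gap exceeds $N/3$, so some fixed $U$ attains this gap. ∎

### Proof of (b)

**Step 1: A random class and a random law.** Fix a frame $U_0$. Let $U=(U_0+Z/18)/2$, where $Z$ has independent $\mathcal N(0,1/N)$ entries. Let $R_j=LV_jU_0^T$, where the $V_j$ are independent uniform frames. All of these are independent of $A$ and of each other. The learner is told $A$, $PZ$ and the class.

Solving (1) gives $x_j=W_jA^Ty$, where
$$W_j=LV_j\Gamma_jU_0^T,\qquad\Gamma_j=(I-LU_0^TQV_j)^{-1}.$$
The singular values of $\Gamma_j$ lie in $[1/2,10]$. Expanding the risk with the Frobenius inner product,
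$$\mathrm{MSE}_j=\kappa\|U\|_F^2+m_j-X_j,\qquad X_j=\frac\kappa{18}\langle QW_jPU,Z\rangle,$$
$$m_j=\kappa\|W_jPU\|_F^2+\sigma^2\|W_jP\|_F^2-2\kappa\langle W_jPU,\;PU+QU_0/2\rangle .$$
The learner knows every $m_j$. Given its information, $(X_j)$ is a centered Gaussian process, because $QZ$ is independent of $PZ$ given $A$. Its conditional expected gap on a class of size $J$ is therefore at least
$$\min_{j\le J}m_j-\mathbb E_X\min_{j\le J}(m_j-X_j)\ \ge0.\tag{19}$$

With probability at least $1/2$, we have $\lambda_{\min}(U_0^TPU_0)\ge1/3$ and $\|PZ\|\le3$. Condition on such a pair $(A,PZ)$. Then $\|PU\|\le1$, and the smallest singular value of $U_0^TPU$ is at least $1/12$. Let $\operatorname{Reg}(J)$ and $\bar m(J)$ be the means of (19) and of $\min_{j\le J}m_j$ over the random class.

**Step 2: Concentration and separation.** The map $V_j\mapsto W_j$ is $C$-Lipschitz in Frobenius norm, and $\|W_j\|_F\le9\sqrt k$. So each $m_j$, and any minimum of them, is $C\Lambda\sqrt k$-Lipschitz. By (F2), these variables are sub-Gaussian with variance proxy $C\Lambda^2k/N\le C\Lambda$. In particular,
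$$\bar m(1)-\bar m(J)\le C\sqrt{\Lambda\log J}.\tag{20}$$

For $i\ne j$, the two standard facts show that $Q[V_i,V_j]$ has smallest singular value at least $1/\sqrt6$ with probability at least $1/2$. Hence $\|Q(V_i\Gamma_i-V_j\Gamma_j)\|_F$ has mean at least $c\sqrt k$. It is $C$-Lipschitz, so it falls below half its mean with probability at most $e^{-cNk}$.

For a class of size at most $e^{c_1Nk}$ with $c_1$ small, a union bound shows that with probability at least $1/2$,
$$\mathbb E_X(X_i-X_j)^2\ge c\kappa^2k/N\ge c\Lambda\qquad\text{for all }i\ne j.\tag{21}$$

**Step 3: Telescoping over class sizes.** Let $J$ be even, with $J^i\le e^{c_1Nk}$. Split a class of size $J^i$ into $J$ equal groups, and call the member with the smallest $m_j$ in each group its winner. The winning values have mean $\bar m(J^{i-1})$ and variance at most $C\Lambda$.

Let $m_*$ be the $(J/2)$-th smallest winning value. At least half of the winning values are at least $m_*$. Hence $(m_*-\bar m(J^{i-1}))_+$ is at most twice the average of their positive deviations from the mean. The mean of $m_*$ is therefore at most $\bar m(J^{i-1})+C\sqrt\Lambda$.

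We have $\min_j(m_j-X_j)\le m_*-\max X_j$, where the maximum is over the $J/2$ best winners. When (21) holds, Sudakov's inequality bounds the mean of this maximum below by $c\sqrt{\Lambda\log(J/2)}$. Otherwise its mean is nonnegative. For $J$ above an absolute constant, it follows that
$$\operatorname{Reg}(J^i)\ge c\sqrt{\Lambda\log J}-\big(\bar m(J^{i-1})-\bar m(J^i)\big).$$
Sum over $i=1,\dots,i_0$ and use (20). For a sufficiently large absolute constant $i_0$,
$$\sum_{i=1}^{i_0}\operatorname{Reg}(J^i)\ge\big(c\,i_0-C\sqrt{i_0}\big)\sqrt{\Lambda\log J}\ge\sqrt{\Lambda\log J}.$$

Take $J$ to be the largest even integer with $J^{i_0}\le\exp(\min\{H,c_1Nk\})$. It is large enough when $H_0$ and $\Lambda_0$ are. Average over $(A,PZ)$, using the nonnegativity of (19) off the conditioning event. There are then an index $i$ and a deterministic class of size $J^i\le e^H$ on which every learner has average gap at least
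$$c\sqrt{\Lambda\min\{H,Nk\}}\ge c\min\{\sqrt{\Lambda H},\,N\}.$$

The gap is always at most $CN(1+\|Z\|^2)$, so the event $\|Z\|>3$ contributes only $Ce^{-cN}$. For every learner, some fixed $Z$ with $\|Z\|\le3$ therefore attains the bound with a smaller constant $c$. This $Z$ gives $\|U\|\le1$, so the channel law satisfies Assumption 2. ∎

## References

[1] H. Tian and L. Lian, "Unsupervised deep equilibrium model learning for large-scale channel estimation with performance guarantees," arXiv:2508.10546, 2025.

[2] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, 2009.

[3] S. Bai, J. Z. Kolter, and V. Koltun, "Deep equilibrium models," *NeurIPS*, 2019.

[4] D. Chen, J. Tachella, and M. E. Davies, "Equivariant imaging: Learning beyond the range space," *ICCV*, 2021.

[5] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

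[6] J. Tachella, D. Chen, and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *J. Mach. Learn. Res.*, 2023.

[7] W. Gan et al., "Self-supervised deep equilibrium models for inverse problems with theoretical guarantees," arXiv:2210.03837, 2022.

[8] B. Walder, M. Haltmeier, L. Neumann, N. Gruber, and G. Hwang, "ELIPPS: Exact learning for inverse problems from partial self-supervision," arXiv:2609.23683, 2026.

[9] C. A. Metzler, A. Mousavi, R. Heckel, and R. G. Baraniuk, "Unsupervised learning with Stein's unbiased risk estimator," arXiv:1805.10531, 2018.

[10] M. Zhussip, S. Soltanayev, and S. Y. Chun, "Training deep learning based image denoisers from undersampled measurements without ground truth and without image prior," *CVPR*, 2019.

[11] A. K. Fletcher et al., "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," arXiv:1806.10466, 2018.

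[12] P. Craven and G. Wahba, "Smoothing noisy data with spline functions," *Numer. Math.*, vol. 31, 1978.

[13] M. Bayati, M. A. Erdogdu, and A. Montanari, "Estimating LASSO risk and noise level," *NeurIPS*, 2013.

[14] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," arXiv:2008.11840, 2020.

[15] K. Luo, Y. Li, and P. Sur, "ROTI-GCV: Generalized cross-validation for right-rotationally invariant data," arXiv:2406.11666, 2024.

[16] S. Ramani, T. Blu, and M. Unser, "Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms," *IEEE Trans. Image Process.*, 2008.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

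[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[20] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[21] K. Yano, *Integral Formulas in Riemannian Geometry*. Marcel Dekker, 1970.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.
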